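\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ISA}{\sqsubseteq}
\newcommand{\GEQ}[2]{{\geq_{#1}}#2}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\ind}{\mathsf{ind}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\gr}{\mathsf{gr}}
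\newcommand{\cl}{\mathsf{cl}}
\newcommand{\is}{\mathsf{is}}
\newcommand{\certCard}{\mathsf{certCard}}
\newcommand{\Count}{\textsc{Count}}
\newcommand{\FOC}{FO(\textsc{Count})}
\newcommand{\TC}{\ensuremath{\mathrm{TC}^0}}
\newcommand{\ALCHIQ}{\ensuremath{\mathcal{ALCHIQ}}}
\newcommand{\DL}[2]{\textit{DL-Lite}\ensuremath{_{\mathit{#1}}^{\mathcal{#2}}}}

\title{Counting Answers to Rooted Queries:\\ A Dichotomy for \textit{DL-Lite} and Depth-One \ALCHIQ{} TBoxes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counting the matches of a conjunctive query (CQ) over a knowledge base means finding their least number over all models. For rooted, connected CQs and \textit{DL-Lite} TBoxes with number restrictions on the right-hand side and no role inclusions, this number is known to be definable in first-order logic with counting. We determine how far this result extends. For every \ALCHIQ{} TBox of depth one, and so for every \DL{bool}{HN} TBox, we prove a dichotomy in data complexity. Either every rooted CQ has a counting rewriting over the entailed facts, and these facts are computable in polynomial time, or counting is coNP-complete for some rooted, connected CQ. For \DL{core}{HN^-} the two cases are \TC{} and coNP-complete, and a polynomial-time test tells them apart. Rewritability over the ABox itself holds for all Horn \textit{DL-Lite} TBoxes, with number restrictions on both sides, in which roles that occur in right-hand sides of concept inclusions have no strict super-role. This answers a question of Calvanese, Corman, Lanti and Razniewski. Finally, without a root, counting is coNP-hard for a path query over \DL{pos}{}.
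\end{abstract}

\section{Introduction}

Counting is among the most common things that users do with query answers. When the data is incomplete and comes with an ontology, the two together form a Knowledge Base (KB). A KB has many models, and the count that can be guaranteed is the least one among them.

As a small example, take the following KB:
\[
\begin{array}{l}
\mathsf{Person}(\mathsf{Dana})\\
\mathsf{parent}(\mathsf{Dana},\mathsf{Eli})\\
\mathsf{Doctor}(\mathsf{Eli})
\end{array}
\qquad
\begin{array}{l}
\textit{``A person has at least 2 biological parents''}\\
\textit{``Biological parents are parents''}
\end{array}
\]
The least number of parents of Dana is 2, and it is reached only if Eli is a biological parent. The least number of her biological parents who are doctors is 0, and it is reached only if Eli is not. So no model minimizes both counts. The conflict disappears if we add \textit{``A person has at most 2 parents''}. We will show that, for a large class of ontologies, conflicts of this kind are the only obstacle to efficient counting of rooted queries.

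We work in Ontology-Mediated Query Answering, where a KB consists of a TBox (the ontology) and an ABox (the facts), and we use the count semantics of \citet{KR15}. Counting the matches of a Conjunctive Query (CQ) is then coNP-hard in data complexity, even for very small members of the \textit{DL-Lite} family. The main positive results concern \emph{rooted} CQs, in which every variable is connected to a constant or an answer variable. \citet{CCLR20a} rewrite rooted, connected CQs over \DL{core}{N^-} into first-order logic with counting, which gives a \textsc{LogSpace} bound. They ask whether this survives a restricted form of role inclusions. \citet{BMT20} show that rooted counting is \TC-complete for \DL{core}{}, and coNP-complete once arbitrary role inclusions are allowed.

These results are about whole logics. They do not say which TBoxes with role inclusions are hard, and they do not cover at-most restrictions such as the one above. Here we classify TBoxes one by one. Call a TBox \emph{coherent} if, over every ABox consistent with it, any finitely many rooted counts can be minimized in a single model. Our results, all in data complexity, are the following.
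\begin{itemize}
\item Let $\T$ be an \ALCHIQ{} TBox of depth one. If $\T$ is coherent, then every rooted CQ has a counting rewriting over the entailed facts, and counting is in P. Otherwise counting is coNP-complete for some rooted, connected CQ (Theorem~\ref{thm:main}).
\item Every \DL{horn}{H^-N} TBox is coherent and admits rewritings over the ABox itself. Rooted counting is in \TC, even when the numbers in the TBox belong to the input (Proposition~\ref{prop:horn}). This logic contains \DL{core}{H^-N^-}, so the answer to the question above is positive.
\item For \DL{core}{HN^-}, coherence is decidable in polynomial time and separates \TC{} from coNP-completeness (Proposition~\ref{prop:core}).
\item Rootedness cannot be dropped: counting is coNP-hard for a \DL{pos}{} TBox and a path query (Proposition~\ref{prop:path}). Unless $\mathrm{P}=\mathrm{NP}$, this refutes Proposition~1 of \citet{CCLR20a}.
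\end{itemize}

\section{Preliminaries and Problem Specification}

A \emph{role} is a role name $P$ or its inverse $P^-$, and $P^-(s,t)$ stands for $P(t,s)$. We identify an interpretation with its domain together with its set of true atoms.

\paragraph{KBs, DLs, Models.}
An ABox $\A$ is a finite interpretation. Its elements are called individuals and form the set $\ind(\A)$. A model of the KB $\K=\tup{\T,\A}$ is an interpretation $\I\supseteq\A$ that satisfies $\T$. Thus we adopt standard names, and models may be infinite. The \emph{saturation} $\A^*$ consists of the atoms over $\ind(\A)$ that hold in all models of $\K$.

All our TBoxes are \ALCHIQ{} TBoxes \emph{of depth one}. They consist of role inclusions $R\ISA S$ and concept inclusions $C\ISA C'$. Here $C$ and $C'$ are Boolean combinations of concept names and number restrictions $\GEQ{n}{R.D}$, where $n\geq 1$ and $D$ is a Boolean combination of concept names. We write $\GEQ{n}{R}$ if $D=\top$, and $\exists R$ for $\GEQ{1}{R}$. Requiring $D=\top$ gives \DL{bool}{HN} \citep{ACKZ09}. Models of such a TBox are closed under disjoint union.

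Let $\preceq$ be the least preorder on roles with $R\preceq S$ and $R^-\preceq S^-$ for all $R\ISA S$ in $\T$. Let $[R]$ be the class of roles equivalent to $R$ in this preorder. A role $R$ is \emph{maximal} if $R\preceq S$ implies $S\in[R]$. We use the following fragments.
\begin{itemize}
\item \DL{core}{HN^-} has role inclusions and axioms $B\ISA A$, $B\ISA\GEQ{n}{R}$ and $B\ISA\neg B'$. Here $A$ is a concept name, and $B,B'$ are \emph{basic concepts}, that is, concept names or concepts $\exists R$. Omitting $\mathcal H$ forbids role inclusions, omitting $\mathcal N^-$ forces $n=1$, and the subscript $\mathit{pos}$ forbids $B\ISA\neg B'$.
\item \DL{horn}{HN} has role inclusions and axioms $C_1\sqcap\dots\sqcap C_j\ISA C$. Each $C_i$ is a concept name or has the form $\GEQ{n}{R}$, and $C$ is of the same kind or is $\bot$. This logic expresses disjointness, functionality and at-most restrictions.
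\item The superscript $\mathcal H^-$ in place of $\mathcal H$ requires $R$ to be maximal whenever $\GEQ{n}{R}$ is the right-hand side of an axiom. This is the restriction of \citet{NKKK19} and \citet{CCLR20a}, read up to inverses and relaxed to allow equivalent roles.
\end{itemize}

\paragraph{CQs, Certain Answers.}
A CQ $q(\x)$ is a finite set of atoms over variables and constants, with distinguished variables $\x$. Its graph has the terms as vertices and the role atoms as edges. The CQ is \emph{connected} if this graph is, and \emph{rooted} if every component contains a constant or a distinguished variable. Constants are assumed to belong to the ABox. A \emph{match} in $\I$ is an assignment to all the variables that makes all atoms true. For a Boolean CQ $q$, we write $\#(q,\I)$ for the number of matches, and $\certCard(q,\K)$ for its minimum over the models of $\K$. A model \emph{minimizes} $q$ if it attains this minimum.

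A \emph{test} is a Boolean rooted CQ. Examples are the ground atoms, and $q(\ba)$ for rooted $q(\x)$ and individuals $\ba$. A model is \emph{universal} if it minimizes all tests.

\paragraph{Decision Problem.}
For fixed $\T$ and $q(\x)$ we consider:
\begin{center}
\fbox{\begin{tabular}{lll}
$\Count(\T,q)$ & \textbf{Input}: & an ABox $\A$ satisfiable with $\T$, individuals $\ba$, an integer $k$ in binary\\
& \textbf{Decide}: & $\certCard(q(\ba),\tup{\T,\A})\geq k$
\end{tabular}}
\end{center}
Our P and \TC{} algorithms compute $\certCard$ itself, so they also decide the variant with equality used by \citet{CCLR20a}.

\paragraph{Rewritability.}
An \FOC{} query is a finite sum $\sum_i\alpha_i\cdot\#\y.\varphi_i(\x,\y)$. Here $\alpha_i\in\mathbb N$, each $\varphi_i$ is a first-order formula, and $\#\y$ counts the satisfying tuples $\y$. This is the target language of \citet{CCLR20a}, except that we allow any first-order condition. It can be evaluated in \TC, since counting, iterated addition and multiplication are in \TC{} \citep{Vol99}. Such a query is a \emph{rewriting of $q$ over $\A$} (resp.\ \emph{over $\A^*$}) if, for all $\A$ satisfiable with $\T$ and all $\ba$, its value at $\ba$ in $\A$ (resp.\ in $\A^*$) is $\certCard(q(\ba),\tup{\T,\A})$.

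\paragraph{Immersions.}
An \emph{immersion} of $\J$ into $\I$ is a homomorphism that fixes $\ind(\A)$ and is injective on the $R$-successors of $d$, for every element $d$ and role $R$.

\begin{lemma}\label{lem:imm}
If $\J$ has an immersion into $\I$, then $\#(q,\J)\leq\#(q,\I)$ for every test $q$.
\end{lemma}
\begin{proof}
Let $h$ be the immersion, and let $\pi,\pi'$ be matches in $\J$ with $h\circ\pi=h\circ\pi'$. They agree on constants. If they agree on $s$ and $q$ contains $R(s,t)$, then $\pi(t)$ and $\pi'(t)$ are $R$-successors of $\pi(s)$ with the same image, so they are equal. Since $q$ is rooted, $\pi=\pi'$.
\end{proof}

\paragraph{Profiles, Forests.}
Symbols outside $\T$ are unconstrained. We may therefore restrict ABoxes and models to any finite signature that contains the symbols of $\T$ and of the queries at hand, and we do so tacitly. Let $N\geq1$ bound the numbers in $\T$.

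The \emph{type} $\tp(d)$ of an element is the set of its concept names. An element $e$, possibly $d$ itself, is a \emph{neighbor} of $d$ if the set $\rho$ of roles that hold from $d$ to $e$ is nonempty. Its \emph{label} at $d$ is then $(\rho,\tp(e))$. Labels are ordered by componentwise inclusion. The \emph{profile} of $d$ is $(\tp(d),\mu)$, where $\mu$ is the multiset of labels of its neighbors. To \emph{truncate} a profile is to lower all multiplicities above $N$ to $N$. Whether the concept inclusions hold at $d$, and the role inclusions on the pairs $(d,e)$, depends only on the truncated profile of $d$. If they do, the profile is \emph{legal}. An interpretation satisfies $\T$ iff all its profiles are legal.

A label is \emph{viable} for a type $t$ if, in some model of $\T$, an element of type $t$ has a neighbor with this label. A \emph{completion} of a profile $(t,\mu)$ is a finite multiset $\nu$ of labels viable for $t$ such that $(t,\mu+\nu)$ is legal. The set of completions depends only on the truncated profile. The definitions give the following fact.
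\begin{itemize}
\item[(C)] Let $d$ be an element of a model of $\T$, and let $\mu$ be the multiset of labels of a finite set of its neighbors. For each label, select all other neighbors with this label, or $N$ of them if there are more. The selected labels form a completion of $(\tp(d),\mu)$.
\end{itemize}

A \emph{forest} over a finite interpretation $\B$ is built by attaching finitely many fresh children to each element of $\B$, then to each child, and so on. A child with label $(\rho,t)$ has type $t$ and is linked to its parent by exactly the roles in $\rho$. No other atoms are added. The elements of $\B$ have depth 0. The \emph{initial profile} of an element is its profile without its children. A forest is \emph{locally finite}, meaning that each element has finitely many neighbors, so each test has finitely many matches in it. A match of a test with $\ell$ variables uses only elements of depth at most $\ell$.

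\begin{lemma}\label{lem:unravel}
For every model $\I$ of $\K$ there is a model $\J$ of $\K$ that is a forest over the restriction of $\I$ to $\ind(\A)$, has at most $N$ children per element and label, and has an immersion into $\I$.
\end{lemma}
\begin{proof}
We build $\J$ and the immersion $h$ level by level, starting from the identity on $\ind(\A)$. Let $d$ be an element without children yet, and let $X$ be its set of neighbors. Inductively, $h$ preserves the type of $d$ and maps $X$ injectively to neighbors of $h(d)$ with the same labels. Apply (C) to $h(d)$ and $h(X)$. Give $d$ one child for each selected neighbor, with the same label, and map the child to that neighbor. Now $d$ has a legal profile, $h$ is injective on its neighbors, and the invariant holds for its children.
\end{proof}

\section{Related Work}

Count semantics is due to \citet{KR15}. The idea of counting rooted queries in a universal model comes from the work on bag semantics by \citet{NKKK19}, which \citet{CNKK19} extended to functionality axioms. As these authors and \citet{CCLR20a} explain, results do not transfer directly between the two semantics. For count semantics, \citet{CCLR20a} and \citet{BMT20} show that the canonical model is universal in \DL{core}{N^-} and \DL{core}{} respectively. Lemma~\ref{lem:imm} isolates their argument. \citet{CCLR20b} give a rewriting whose size is linear in the binary encoding of the numbers on right-hand sides.

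\citet{BMT20} also consider queries in which some variables are projected away before counting. Rooted counting is then coNP-hard already for \DL{core}{}, so our restriction to counting whole matches is needed. \citet{BMT21} study Boolean atomic counting queries, which are not rooted, and obtain a P/coNP dichotomy for them over \DL{pos}{H}. \citet{BMT22} treat general counting queries over $\mathcal{ELHI}_\bot$ and relate them to closed predicates.

The classification of individual TBoxes was initiated by \citet{LW17} for ordinary CQ entailment. \citet{HLPW17} proved a P/coNP dichotomy in that setting for \ALCHIQ{} TBoxes of depth one. We follow their plan. Coherence is a counting analogue of their disjunction property, hardness is obtained from many copies of an ABox that violates it, and Proposition~\ref{prop:sat} is a direct proof, for coherent TBoxes, of tractability of instance checking as known from their work. The dividing line is different, however. The first TBox in the introduction is tractable for CQ entailment and hard for counting. A conflict between counts is also numerical rather than a logical disjunction, which calls for a different reduction. Lastly, on the tractable side we must find the multiplicities in the universal model, which CQ entailment ignores.

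\section{Tractability and Intractability}

The following property will turn out to decide tractability.

\begin{definition}
A TBox $\T$ is \emph{coherent} if, for every satisfiable KB $\tup{\T,\A}$ and every finite set of tests, some model minimizes all tests in the set.
\end{definition}

We first show that any failure of coherence causes hardness.

\begin{proposition}\label{prop:hard}
If $\T$ is not coherent, then $\Count(\T,q)$ is coNP-hard for some rooted, connected CQ $q$.
\end{proposition}
\begin{proof}
Fix a satisfiable $\K=\tup{\T,\A}$ and a smallest set of tests $q_1,\dots,q_m$ that no model minimizes together. Then $m\geq2$. By Lemmas~\ref{lem:imm} and~\ref{lem:unravel} it suffices to consider locally finite models, and in this proof all models are such. We reduce from the complement of Independent Set. Let $G=(V,E)$ be a graph, and let $\is(G)$ be the size of its largest independent set.

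\smallskip\noindent\emph{Step 1: two extreme models.}
For a model $\I$ of $\K$, put $f=\sum_{i<m}\#(q_i,\I)$ and $g=\#(q_m,\I)$. Let $f_0$ be the least value of $f$, and let $g_1$ be the least value of $g$ among the models with $f=f_0$. By the choice of $m$, these models minimize $q_1,\dots,q_{m-1}$, so some other model has $g<g_1$. Put
\[
x=f-f_0\geq0,\qquad y=g_1-g\leq g_1 .
\]
Then $x=0$ implies $y\leq0$, some model $\I^0$ has $x=y=0$, and some model has $y>0$. As $y$ takes finitely many positive values, the ratio $y/x$ has a maximum $p/r$ over the models with $y>0$, where $p,r$ are positive integers. Put $z=px-ry$. In every model,
\[
z\geq0\qquad\text{and}\qquad x\leq px\leq z+rg_1 .
\]
Hence $x$ has a largest value $X\geq1$ among the models with $z=0$. Let $\I^1$ be a model with $z=0$ and $x=X$. None of this depends on $G$.

Let $L=1+rg_1+Xf_0|V|$. If $z\geq1$, then $Lz\geq z+rg_1\geq x$. So every model satisfies
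\begin{equation}\label{eq:slack}
Lz-x\geq-X,\qquad\text{and}\qquad Lz-x\geq0\ \text{ if } x=0 .
\end{equation}

\smallskip\noindent\emph{Step 2: a polynomial in the counts.}
Choose a model $\I_u$ of $\K$ for each $u\in V$, with values $f_u,g_u,x_u,z_u$. Consider
\[
\Phi=X\sum_{\{u,v\}\in E}x_ux_v+\sum_{u\in V}(Lz_u-x_u).
\]
Let $W=\{u\mid x_u>0\}$, and let $e(W)$ be the number of edges inside $W$. By~\eqref{eq:slack}, $\Phi\geq-X(|W|-e(W))$. Deleting an endpoint of each edge inside $W$ leaves an independent set, so $\Phi\geq-X\cdot\is(G)$. Equality holds if we choose $\I^1$ on a largest independent set and $\I^0$ elsewhere.

Expanding gives $\Phi=\Psi-C$, where $C=|V|\,((Lp-1)f_0+Lrg_1)-Xf_0^2|E|$ and
\[
\Psi=X\sum_{\{u,v\}\in E}f_uf_v+\sum_{u\in V}\bigl((Lp-1-Xf_0\deg u)\,f_u+Lr\,g_u\bigr).
\]
The least value of $\Psi$ is thus $C-X\cdot\is(G)$. By the choice of $L$, the coefficients of $\Psi$ are nonnegative integers of size $O(|V|)$. Write $n_{i,u}=\#(q_i,\I_u)$. Then $\Psi$ is a sum of polynomially many monomials $n_{i,u}$ and $n_{i,u}n_{j,v}$, listed with repetitions.

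\smallskip\noindent\emph{Step 3: a single CQ.}
Each $q_i$ has a match in some model of $\K$, since otherwise all models would minimize it and it could be dropped. Restrict such a model to $\ind(\A)$ and the image of the match, and view the result as an ABox $\D_i$. Then $\kappa_i=\certCard(q_i,\tup{\T,\D_i})$ is finite and positive. We use $\D_i$ as padding, like the dummy matches of \citet{KR15}.

A \emph{slot} is a pair $s=(i,e)$ with $i\leq m$ and $e\in\{1,2\}$. Put $\kappa_s=\kappa_i$ and $\kappa=\prod_s\kappa_s$. Take fresh role names $M$ and $M_{s,a}$, for all slots $s$ and $a\in\ind(\A)$. The query $q(w_0)$ consists of
\begin{itemize}
\item the atom $M(w_0,w)$ and all atoms $M_{s,a}(w,w_{s,a})$;
\item for each slot $s=(i,e)$, a copy of $q_i$ with fresh variables, in which each constant $a$ is replaced by the variable $w_{s,a}$.
\end{itemize}
It is rooted and connected, and does not depend on $G$.

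The ABox $\A_G$ contains disjoint copies $\A_u$ of $\A$ for $u\in V$, disjoint copies of $\D_1,\dots,\D_m$, and an individual $o$. In a monomial of $\Psi$, the first factor $n_{i,u}$ \emph{occupies} the slot $(i,1)$, and the second factor $n_{j,v}$, if there is one, occupies $(j,2)$. For each listed monomial we add $\prod_{s\text{ occupied}}\kappa_s$ new individuals $t$. Each of them gets the atoms $M(o,t)$ and $M_{s,a}(t,a')$, for all $s=(i,e)$ and $a$. Here $a'$ is the copy of $a$ in $\A_u$ if $n_{i,u}$ occupies $s$, and its copy in $\D_i$ if $s$ is unoccupied.

A model of $\tup{\T,\A_G}$ is, up to renaming, a model $\I_u$ of $\K$ for each $u$, and a model of each $\tup{\T,\D_i}$. Consider the matches of $q(o)$ that send $w$ to $t$ and use the asserted $M_{s,a}$-atoms. Their number is a product over the slots. An occupied slot contributes its factor $n_{i,u}$, and an unoccupied slot $s$ contributes at least $\kappa_s$. Summing over $t$ gives at least $\kappa\Psi$ matches.

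Conversely, take the disjoint union of models $\I_u$ of the copies $\A_u$ that make $\Psi$ least, of models of the $\D_i$ that minimize $q_i$, and of one model of $\T$ for $o$ and for each $t$, containing that individual. Interpret the fresh roles as in $\A_G$. This is a model of $\tup{\T,\A_G}$ with exactly $\kappa\Psi$ matches. Therefore
\[
\certCard(q(o),\tup{\T,\A_G})=\kappa\,(C-X\cdot\is(G)),
\]
and $\is(G)\leq b$ iff this number is at least $\kappa(C-Xb)$.
\end{proof}

Next we show that without a root, even the simplest logic and the simplest query shape lead to hardness. The reduction uses the count to close a predicate, an idea also found in \citet{BMT22}.

\begin{proposition}\label{prop:path}
$\Count(\T,q)$ is coNP-hard for some \DL{pos}{} TBox $\T$ and some Boolean, constant-free CQ $q$ whose graph is a path.
\end{proposition}
\begin{proof}
The TBox consists of the following axioms, for $i=1,2$:
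\[
\exists S^-\ISA\exists P,\quad \exists P^-\ISA\exists F_i,\quad \exists F_i^-\ISA\exists R,\quad \exists P^-\ISA\exists S,\quad \exists R^-\ISA\exists S .
\]
The query consists of two paths that share only their first variable $x$ and spell the words $w_i=S\,P\,P^-P\,F_i\,R\,R^-$ for $i=1,2$. In a model of $\T$, every walk along a nonempty prefix of $w_i$ extends to a walk along $w_i$. So each element of $\exists S$ is the value of $x$ in some match. It is so in exactly one match iff it starts exactly one walk along each prefix of $w_1$ and of $w_2$.

We reduce from the complement of Clique. Given a graph $(V,E)$ and $c\geq2$, let $m=\binom c2$. The individuals are the vertices, the edges, and $s_1,\dots,s_m$, $t_1,\dots,t_m$, $d_1,\dots,d_c$, $o$. Let $Y=E\cup\{s_1,\dots,s_m,d_1,\dots,d_c\}$. The ABox contains:
\begin{itemize}
\item $S(s_j,t_j)$ for $j\leq m$, and $S(y,t_1)$ for all other $y\in Y$;
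\item $F_1(e,u)$ and $F_2(e,v)$ for each edge $e=\{u,v\}$, with its endpoints in a fixed order;
\item $P(o,y)$ for $y\in Y\setminus E$, and $R(o,y)$ for $y\in Y\setminus\{d_1,\dots,d_c\}$.
\end{itemize}
The KB is satisfiable, as $\T$ has no negation, and every model has at least $|Y|$ matches. We claim that some model has exactly $|Y|$ matches iff the graph has a clique of size $c$.

Let $v_1,\dots,v_c$ be a clique with edges $e_1,\dots,e_m$. Add $P(t_j,e_j)$ for $j\leq m$ and $R(v_l,d_l)$ for $l\leq c$. Add $R(v,s_1)$ for the other vertices $v$, and $F_1(y,o),F_2(y,o)$ for $y\in Y\setminus E$. The result is a model in which $\exists S$ is $Y$. From each $y\in Y$ there is only one walk along $w_i$, and it has the form $y,t_j,e_j,t_j,e_j,v_l,d_l,v_l$. So there are $|Y|$ matches.

Conversely, take a model with $|Y|$ matches. Then $\exists S$ is $Y$, and all the walks are unique. Each $t_j$ has a $P$-successor $y_j$, which lies in $Y$ because $\exists P^-\ISA\exists S$. By uniqueness of the walk from $s_j$ along $SPP^-$, the only $P$-predecessor of $y_j$ is $t_j$. In particular $P(o,y_j)$ is false. So $y_1,\dots,y_m$ are distinct edges. An endpoint $v$ of $y_j$ is reached from $s_j$ along $SPP^-PF_i$ for some $i$. In the same way, $v$ has an $R$-successor in $Y$ whose only $R$-predecessor is $v$. This successor must be some $d_l$, and distinct endpoints have distinct successors. So $\binom c2$ edges have at most $c$ endpoints, and they form a clique.

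Hence $\certCard\geq|Y|+1$ iff there is no clique of size $c$.
\end{proof}

The proof also shows that deciding $\certCard=|Y|$ is NP-hard. Proposition~1 of \citet{CCLR20a} states that this problem is in P for \DL{pos}{H^-N^-} and connected, linear CQs. That statement therefore fails unless $\mathrm P=\mathrm{NP}$. We do not use it.

\section{Rewritability and Non-rewritability}

We turn to coherent TBoxes. Since they may contain disjunction and at-most restrictions, we cannot rely on the usual chase, and we first construct a replacement for it.

\subsection{Universal Model}

For a finite multiset $\nu$ of labels, let $\nu[\lambda]=\sum_{\lambda'\geq\lambda}\nu(\lambda')$, and call $\sum_\lambda\nu[\lambda]$ the \emph{weight} of $\nu$. For each profile $p$ that has a completion, fix a completion $c(p)$ of least weight, depending only on the truncation of $p$. If $p$ is legal, then $c(p)$ is empty. So $c$ is a finite table, independent of the ABox. It is also computable: multiplicities above $N$ are never needed, and viability is a satisfiability question in two-variable logic with counting, which is decidable \citep{GOR97}.

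A finite interpretation $\B$ is \emph{completable} if all its profiles have completions. Its \emph{greedy forest} $\gr(\B)$ gives each element with initial profile $p$ the children listed in $c(p)$. This is well defined, because a child has a viable label, so its initial profile has a completion by (C). All profiles in $\gr(\B)$ are legal. Hence, for any $\T$, the forest $\gr(\B)$ is a model of $\T$ whose restriction to the elements of $\B$ is $\B$.

\begin{proposition}\label{prop:univ}
If $\T$ is coherent and $\K=\tup{\T,\A}$ is satisfiable, then $\A^*$ is completable and $\gr(\A^*)$ is a universal model of $\K$.
\end{proposition}
\begin{proof}
Take the signature to contain that of $\K$. A test that uses other symbols has no match in $\gr(\A^*)$. Let $q$ be any other test, with $\ell$ variables. For an individual $a$ and labels $\lambda_i=(\rho_i,t_i)$, the \emph{path test} $a\lambda_1\cdots\lambda_j$ has the variables $y_1,\dots,y_j$ and, with $y_0=a$, the atoms $R(y_{i-1},y_i)$ for $R\in\rho_i$ and $A(y_i)$ for $A\in t_i$.

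By coherence, some model minimizes $q$, all ground atoms, and all path tests of length at most $\ell$. Its restriction to $\ind(\A)$ is $\A^*$, which is therefore completable by (C). By Lemmas~\ref{lem:imm} and~\ref{lem:unravel}, these tests are also minimized by a model $\J$ that is a forest over $\A^*$.

Let $d$ be an element of $\J$ of depth $j<\ell$, with initial profile $p$. The labels of its children form a completion $\nu$ of $p$. We claim that $\nu=c(p)$. Let $\J'$ be obtained from $\J$ by replacing the proper descendants of $d$ with those prescribed by $c$. It is again a model of $\K$. Let $a$ be the root above $d$, and let $\lambda_1,\dots,\lambda_j$ be the labels on the way down to $d$. For any label $\lambda$, consider the path test $a\lambda_1\cdots\lambda_j\lambda$.

A match that uses a proper descendant of $d$ must reach depth $j+1$ in $j+1$ steps. So it goes straight down to $d$ and then to a child with label at least $\lambda$. There are $\nu[\lambda]$ such matches in $\J$ and $c(p)[\lambda]$ in $\J'$. The other matches are finite in number and common to both models. As $\J$ minimizes the test,
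\[
\nu[\lambda]\leq c(p)[\lambda]\qquad\text{for all }\lambda .
\]
Since $c(p)$ has least weight, all these inequalities are equalities. Downward induction on $\lambda$, the usual inversion argument for homomorphism counts \citep{Lov67}, gives $\nu=c(p)$.

Thus $\J$ and $\gr(\A^*)$ are isomorphic up to depth $\ell$, by a map that fixes $\ind(\A)$. So $\gr(\A^*)$ minimizes $q$.
\end{proof}

In particular, $\T$ is coherent iff all its satisfiable KBs have universal models. It remains to compute $\A^*$.

\begin{proposition}\label{prop:sat}
For a fixed coherent $\T$, one can decide in polynomial time whether $\tup{\T,\A}$ is satisfiable and, if so, compute $\A^*$.
\end{proposition}
\begin{proof}
Let $d$ be an individual of an ABox. The \emph{star atoms} at $d$ are the possible atoms over $d$ and its neighbors that are concept atoms or involve $d$. The \emph{star} $\St$ of $d$ is the ABox on these individuals that consists of the true star atoms. An \emph{extension} of $\St$ is obtained by adding star atoms.

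The KB $\tup{\T,\St}$ has a model in which a given star atom $\gamma$ is false iff some completable extension omits $\gamma$. Indeed, the star atoms true in a model form a completable extension by (C), and conversely we can take the greedy forest of the extension. Likewise, $\tup{\T,\St}$ is satisfiable iff there is a completable extension.

Both conditions can be checked in polynomial time. Call the neighbors other than $d$ leaves. Up to isomorphism, an extension is described by the type and the loops of $d$, the new label of the leaf in $\gamma$ (if any), and, for each pair $\lambda\leq\lambda'$, the number of other leaves whose label changes from $\lambda$ to $\lambda'$. The number of labels is fixed, so there are polynomially many descriptions. Completability is read off the table $c$.

Now start with $\B=\A$. Reject if some star of $\B$ is unsatisfiable with $\T$. If some star entails a star atom that is not in $\B$, add this atom and repeat. All steps are sound, and there are polynomially many. Suppose that the process stops without rejecting. By coherence applied to $\tup{\T,\St}$, each star $\St$ of $\B$ has a model with no further star atom. By (C), the profile of its center has a completion. So $\B$ is completable, and $\gr(\B)$ is a model of $\tup{\T,\A}$ with no further atom over $\ind(\A)$. Hence the KB is satisfiable and $\B=\A^*$.
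\end{proof}

\subsection{Rewriting for Coherent TBoxes}

As in \citet{CCLR20a}, we split a match into a part in the ABox and an anonymous contribution. We compute the latter by a product formula.

The \emph{address} of an element of a forest is $(a,w)$, where $a$ is its root and $w$ is the word of labels on the way down. The forest is \emph{regular} if all elements with address $(a,w)$ have the same number $m(a,w\lambda)$ of children with label $\lambda$. If there is no such element, the value of $m(a,w\lambda)$ is immaterial. An element of a regular forest is then given by its address and, for each $1\leq j\leq|w|$, an index between $1$ and $m(a,w_{\leq j})$. Here $w_{\leq j}$ is the prefix of length $j$. The forest $\gr(\B)$ is regular, and in it $m(a,w)$ depends only on $w$ and on the truncated profile of $a$ in $\B$.

Let $q(\x)$ be rooted, with non-distinguished variables $\y=y_1,\dots,y_\ell$. A \emph{shape} $\sigma$ assigns a word of at most $\ell$ labels to each $y_i$, and the empty word to all other terms. An atom of $q$ is \emph{inner} if one of its terms has a nonempty word. A shape must satisfy two conditions:
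\begin{itemize}
\item for each inner atom $A(s)$, the last label of $\sigma(s)$ contains $A$;
\item for each inner atom $P(s,t)$, either $\sigma(t)=\sigma(s)\lambda$ and $\lambda$ contains $P$, or $\sigma(s)=\sigma(t)\lambda$ and $\lambda$ contains $P^-$.
\end{itemize}
Let $\varphi_\sigma(\x,\y)$ be the conjunction of the atoms of $q$ that are not inner, and of the equalities $s=t$ for the inner atoms $P(s,t)$. A \emph{position} is a pair $(y_i,j)$ with $1\leq j\leq|\sigma(y_i)|$. Take the least equivalence on positions that relates $(s,j)$ and $(t,j)$ for each inner atom $P(s,t)$ and each $j\leq\min(|\sigma(s)|,|\sigma(t)|)$. Let $\Gamma_\sigma$ contain one position from each class.

\begin{lemma}\label{lem:count}
If $\U$ is a regular forest over $\B$, then
\begin{equation}\label{eq:count}
\#(q(\ba),\U)=\sum_{\sigma}\ \sum_{\bb\,:\,\B\models\varphi_\sigma(\ba,\bb)}\ \prod_{(y_i,j)\in\Gamma_\sigma}m\bigl(b_i,\sigma(y_i)_{\leq j}\bigr).
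\end{equation}
\end{lemma}
\begin{proof}
An assignment into depth at most $\ell$ is given by an address $(b_i,\sigma(y_i))$ for each $y_i$ and an index for each position. An atom that is not inner holds iff it holds in $\B$. An inner concept atom holds iff the first condition on shapes holds for it. An inner role atom holds iff one of its terms is sent to a child of the other with a suitable label. This means that the second condition holds, the two roots are equal, and the indices agree on the common prefix. So the assignment is a match iff $\sigma$ is a shape, $\B\models\varphi_\sigma(\ba,\bb)$, and equivalent positions have equal indices. Equivalent positions have the same root and the same prefix, and hence the same range of indices. The product counts the choices of one index per class.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\T$ be an \ALCHIQ{} TBox of depth one.
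\begin{enumerate}
\item If $\T$ is coherent, then every rooted CQ $q$ has an \FOC{} rewriting over $\A^*$, and $\Count(\T,q)$ is in P. If moreover $\A^*$ is first-order definable in $\A$, for all $\A$ satisfiable with $\T$, then $q$ has a rewriting over $\A$, and $\Count(\T,q)$ is in \TC.
\item If $\T$ is not coherent, then $\Count(\T,q)$ is coNP-complete for some rooted, connected CQ $q$.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) By Proposition~\ref{prop:univ}, the certain count is given by~\eqref{eq:count} with $\B=\A^*$ and $\U=\gr(\A^*)$. Split the inner sum according to the truncated profiles of $b_1,\dots,b_\ell$. There are finitely many truncated profiles, and each is first-order definable. On each part the product is a constant $\alpha$. This yields an \FOC{} query that depends only on $\T$ and $q$. Membership in P follows from Proposition~\ref{prop:sat}. For the last claim, substitute the definitions of the predicates of $\A^*$ into the rewriting.

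(2) Hardness is Proposition~\ref{prop:hard}. For membership, we refute $\certCard\geq k$ by guessing a completable $\B\supseteq\A$ with $O(|\ind(\A)|)$ elements and checking $\#(q(\ba),\gr(\B))<k$ by~\eqref{eq:count}. This is sound, as $\gr(\B)$ is a model. For completeness, apply Lemma~\ref{lem:unravel} to a model with fewer than $k$ matches, and let $\B$ be the resulting forest $\J$ cut off after depth $\ell$. It has linear size and is completable by (C). The elements of depth less than $\ell$ have legal profiles in $\B$, so they get no new children in $\gr(\B)$. Thus $q(\ba)$ has the same matches in $\gr(\B)$ and in $\J$.
\end{proof}

Unless $\mathrm P=\mathrm{NP}$, an incoherent TBox thus admits no rewriting of all rooted CQs into any language with polynomial-time evaluation. For a coherent TBox, rooted counting costs only a \TC{} computation beyond instance checking.

\begin{example}\label{ex:parents}
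Let $\T_1=\{A\ISA\GEQ{2}{R},\ R\ISA S\}$ and $\T_2=\T_1\cup\{A\sqcap\GEQ{3}{S}\ISA\bot\}$. These are the two TBoxes of the introduction, and we saw that $\T_1$ is not coherent. In a model of $\T_2$, an element of $A$ has exactly two $S$-successors, and both are $R$-successors. Given an ABox satisfiable with $\T_2$, close it under $R\ISA S$ and under the rule $A(x)\wedge S(x,y)\to R(x,y)$. Then give the elements of $A$ their missing successors as fresh children, linked by $R$ and $S$. The result is a model with an immersion into every model. So $\T_2$ is coherent and has rewritings over $\A$, although it violates the $\mathcal H^-$ restriction.

The bound P in Theorem~\ref{thm:main} cannot be lowered in general. The TBox $\{\exists P_1.A\sqcap\exists P_2.A\ISA A\}$ is coherent because its KBs have least models. Entailment of $A(a)$ over it encodes the evaluation of monotone circuits, and so is P-hard.
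\end{example}

\subsection{Rewriting for \textit{DL-Lite}}

We now give syntactic conditions for coherence, starting with a sufficient one.

\begin{proposition}\label{prop:horn}
Every \DL{horn}{H^-N} TBox $\T$ is coherent, and every rooted CQ $q$ has an \FOC{} rewriting over $\A$. The problem $\Count(\T,q)$ is in \TC, even if the numbers in $\T$ are part of the input and written in binary.
\end{proposition}
\begin{proof}
A \emph{state} is a pair $(t,\delta)$ of a type and a map from roles to $\mathbb N\cup\{\infty\}$. States are ordered componentwise. The state of an element records its type and its number of $R$-successors for each $R$. An axiom whose left-hand side holds in a state can be \emph{fired}. If the right-hand side is $A$, firing adds $A$ to $t$. If it is $\GEQ{n}{R}$, firing replaces $\delta(S)$ by $\max(\delta(S),n)$ for all $S\in[R]$. Axioms with $\bot$ are not fired. Let $\cl(s)$ be the result of firing exhaustively from $s$. Each axiom needs to fire at most once. Left-hand sides are monotone, so if the state of an element of a model is at least $s$, then it is at least $\cl(s)$.

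Let $\tup{\T,\A}$ be satisfiable, and close $\A$ under the role inclusions. We build a forest $\U$ by processing each element $d$ once. Let $s=(t,\delta)$ be its current state, and let $\cl(s)=(t',\delta')$. Give $d$ the type $t'$. For each class $[R]$ of maximal roles, attach $\delta'(R)-\delta(R)$ children with empty type, linked to $d$ by exactly the roles in $[R]$. As only maximal roles are raised by firing, $d$ now has the state $\cl(s)$, and keeps it. The classes $[R]$ and $[R^-]$ are upward closed under $\preceq$. So $\U$ satisfies all axioms, except possibly those with $\bot$.

Let $\I$ be any model of $\tup{\T,\A}$. We define an immersion $h$ of $\U$ into $\I$ along the construction, starting from the identity. When $d$ is processed, $h$ is an immersion on the part built so far, so the state of $h(d)$ is at least $s$, and hence at least $\cl(s)$. Thus $h(d)$ has all concept names in $t'$. It also has at least $\delta'(R)-\delta(R)$ many $R$-successors outside the images of the $\delta(R)$ existing $R$-successors of $d$. We map the new $[R]$-children injectively to these. Distinct classes share no role, so $h$ remains an immersion.

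An axiom with $\bot$ that failed at $d$ would fail at $h(d)$. So $\U$ is a model, and it is universal by Lemma~\ref{lem:imm}. Hence $\T$ is coherent, and $\A^*$ is the restriction of $\U$ to $\ind(\A)$. The role atoms of $\A^*$ come from the role closure. The concept atoms at $a$ depend only on the initial state of $a$ with $\delta$ capped at $N$. So $\A^*$ is first-order definable, and Theorem~\ref{thm:main} gives the rewriting.

Finally, $\U$ is regular. The set of shapes in~\eqref{eq:count} does not depend on the numbers in $\T$. The atoms of $\A^*$ and the values $m(a,w)$ are obtained from these numbers and the initial state of $a$ by a fixed number of comparisons, maxima and subtractions. So~\eqref{eq:count} can be evaluated in \TC{} with the numbers as input.
\end{proof}

Example~\ref{ex:parents} shows that this condition is not necessary when at-most restrictions are available. In \DL{core}{HN^-} it is necessary, up to trivial axioms. Call an axiom $B\ISA\GEQ{n}{R}$ of $\T$ \emph{trivial} if $B$ is empty in all models of $\T$, or if $n=1$ and $B=\exists R'$ with $R'\preceq R$. Call it \emph{harmful} if it is not trivial and $R$ is not maximal.

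\begin{proposition}\label{prop:core}
A \DL{core}{HN^-} TBox $\T$ is coherent iff it has no harmful axiom, and this can be checked in polynomial time. If it has none, then every rooted CQ $q$ has an \FOC{} rewriting over $\A$, and $\Count(\T,q)$ is in \TC. Otherwise $\Count(\T,q)$ is coNP-complete for some rooted, connected CQ $q$.
\end{proposition}
\begin{proof}
Suppose that no axiom is harmful. Replace the trivial axioms of the first kind by $B\ISA\bot$, and delete those of the second kind. This gives an equivalent \DL{horn}{H^-N} TBox, to which Proposition~\ref{prop:horn} applies.

For the converse we use the oblivious chase. It closes an ABox under the role inclusions and the axioms $B\ISA A$, and applies each axiom $B\ISA\GEQ{n}{R}$ once at each element of $B$, by adding $n$ fresh $R$-successors. Suppose that the ABox maps homomorphically to a model of $\T$, not necessarily fixing individuals. Then so does its chase, which therefore violates no disjointness axiom. In this case the chase is a locally finite model, and its role atoms between individuals are those of the role closure of the ABox.

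Let $B\ISA\GEQ{n}{R}$ be harmful, and take $S$ with $R\preceq S$ and $S\not\preceq R$. Let $\A_0=\{B(a)\}$ if $B$ is a concept name, and $\A_0=\{R'(a,a')\}$ with $a'\neq a$ if $B=\exists R'$. As $B$ is nonempty in some model, the chase $\I$ of $\A_0$ is a model. Let $b_1,\dots,b_m$ be the $S$-successors of $a$ in $\I$. None of them is $a$. Turn them into individuals, and let
\[
\A=\A_0\cup\{S(a,b_1),\dots,S(a,b_m)\}.
\]
Since $\I$ is a model of $\tup{\T,\A}$, the test $S(a,y)$ has certain count $m$.

If $\T$ were coherent, some model would minimize this test and all ground atoms. In that model each $R$-successor of $a$ is some $b_i$ such that $R(a,b_i)$ is in the role closure of $\A$. Since $S\not\preceq R$, this requires $B=\exists R'$, $R'\preceq R$ and $b_i=a'$. So $a$ has at most one $R$-successor, and has one only if $B=\exists R'$ with $R'\preceq R$. As the axiom is not trivial, it fails at $a$, a contradiction. Hence $\T$ is not coherent, and Theorem~\ref{thm:main} gives coNP-completeness.

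For the polynomial-time test, note that the chase also maps homomorphically to a model of the TBox in which every $n$ is replaced by $1$, provided that the ABox does. So this replacement does not affect which basic concepts are satisfiable. For the resulting \DL{core}{H} TBox, satisfiability is decidable in polynomial time \citep{CDLLR07}. The relation $\preceq$ is computed by graph reachability.
\end{proof}

\section{Conclusion and Perspectives}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
TBox & Queries & Data complexity & Reference\\
\midrule
\DL{horn}{H^-N} & rooted & in \TC & Prop.~\ref{prop:horn}\\
\DL{core}{HN^-}, no harmful axiom & rooted & in \TC & Prop.~\ref{prop:core}\\
\DL{core}{HN^-}, some harmful axiom & rooted & coNP-complete & Prop.~\ref{prop:core}\\
depth-one \ALCHIQ, coherent & rooted & in P & Thm.~\ref{thm:main}\\
depth-one \ALCHIQ, not coherent & rooted & coNP-complete & Thm.~\ref{thm:main}\\
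a fixed \DL{pos}{} TBox & paths without root & coNP-hard & Prop.~\ref{prop:path}\\
\bottomrule
\end{tabular}
\caption{Results of this paper. In each row, upper bounds hold for every such TBox and every query, and lower bounds for every such TBox and some query.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} collects our results. Unless $\mathrm P=\mathrm{NP}$, a depth-one \ALCHIQ{} TBox allows tractable counting of all rooted CQs exactly when its satisfiable KBs have universal models. In that case a greedy construction produces such a model, and a counting rewriting describes its matches.

Three questions remain open. First, we decide coherence only for \DL{core}{HN^-}, and we do not know whether it is decidable for all TBoxes of depth one. Second, our classification concerns TBoxes rather than pairs of a TBox and a query. The hard query of Proposition~\ref{prop:hard} uses role names that do not occur in the TBox, and an incoherent TBox may still be easy for the queries that matter in an application. Third, a deeper TBox can be normalized to depth one with fresh concept names, but Theorem~\ref{thm:main} then also quantifies over ABoxes and queries that use these names. So its hardness part does not directly transfer to the original TBox.

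\end{document}
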